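# Near-Optimal Delay Dependence in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic linear bandits of dimension $n$, the regret caused by delay is dimension-free when delays are independent of the losses, and grows as $\sqrt n$ when they are not. We prove that the same dichotomy governs reinforcement learning in linear MDPs, where the whole trajectory is delayed, and that it survives an adaptive adversary.

Consider $T$ episodes of horizon $H$ with at most $\sigma$ outstanding trajectories. (1) For *trajectory-independent delays* we obtain regret $\tilde O(\sqrt{n^3H^7T}+H^2\sigma)$. The delay term is optimal up to logarithms and removes a factor of $n$ from the best previous one. (2) For *trajectory-dependent delays*, where the adversary reads each trajectory before deciding when to release it, the delay term is $\tilde O(\sqrt nH^4\sigma)$, and $\tilde\Omega(\sqrt nH^2\sigma)$ is necessary. (3) For *bandits with adversarial loss-dependent delays*, the price of delay is $\tilde\Theta(\sigma)$ in the multi-armed case, $\tilde\Theta(\sqrt n\,\sigma)$ in the linear case, and $\tilde\Theta(n\sigma)$ when the action sets are also adversarial.

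The main tool is an exploration procedure for linear MDPs that uses $\tilde O(H)$ batches, needs no reachability assumption, and amplifies adversarial censoring by only $\sqrt n\,\mathrm{poly}(H)$, up to logarithms.

## 1 Introduction

A learning system often has to act before it knows the outcome of its earlier actions. The waiting time may itself depend on that outcome. For example, the record of a treatment that went badly may arrive later than the record of one that went well. The data at hand is then both incomplete and biased.

In stochastic multi-armed bandits (MAB), delay adds a term to the regret [12]. This term need not grow with the number of arms, even when the delay is correlated with the loss [14]. For linear bandits, Howson et al. [8] proved an additive term of $n^{3/2}$ times the mean delay. Yang et al. [22] removed the dimension for a fixed action set and i.i.d. delays. Schlisselberg, Zhang and Mansour [20] then showed that the penalty stays dimension-free for arm-dependent and adversarial delays, but acquires a factor $\sqrt n$ for stochastic loss-dependent delays. They left two problems open: adversarial loss-dependent delays, even in MAB, and whether the dichotomy extends to contextual bandits or MDPs.

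Much less is known for linear MDPs. The best delay penalty we know of is $\tilde O(nH^2\bar d)$, for i.i.d. delays of mean $\bar d$ [22], and we know of none for delays that depend on the trajectory. The bandit results rest on an experimental design over known action vectors. In an MDP, the features that a policy will reach are unknown and must be inferred from the same delayed data. Optimistic algorithms discover them one direction at a time, and wait once per direction. This leads to the question:

*Does delay cost more, as a function of the dimension, in linear MDPs than in linear bandits?*

We show that it does not.

- **Trajectory-independent delays.** For stochastic or adversarial delays, which may depend on the policy, the penalty is $\tilde O(H^2\sigma)$ (Theorem 3.3). This is tight (Theorem 4.2). For stochastic delays with a known mean bound, and known losses, we also attain the minimax leading term $n\sqrt{H^3T}$ (Corollary 3.4).
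- **Trajectory-dependent delays.** Even if an adversary sees all trajectories and chooses which to withhold, the penalty is $\tilde O(\sqrt nH^4\sigma)$ (Theorem 4.1). Its dependence on $n$ and $\sigma$ is tight (Theorem 4.2).
- **Bandits.** We determine the penalty for adversarial loss-dependent delays in MAB and linear bandits (Theorem 5.1). Linear contextual bandits with i.i.d. contexts are the case $H=1$ of our MDP results. With adversarial contexts the dichotomy disappears: both kinds of adversarial delay cost $\tilde\Theta(n\sigma)$ (Theorem 5.2).

**Table 1.** Additive delay penalty, up to logarithms. For stochastic delays, read the largest mean delay for $\sigma$.

| Problem | Delay model | Prior upper bound | This work | Lower bound |
|---|---|---|---|---|
| Linear MDP | independent, stochastic | $nH^2\sigma$ [22] | $H^2\sigma$ | $H^2\sigma$ |
| Linear MDP | independent, adversarial | none | $H^2\sigma$ | $H^2\sigma$ |
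| Linear MDP | dependent, stochastic or adversarial | none | $\sqrt nH^4\sigma$ | $\sqrt nH^2\sigma$ |
| MAB | dependent, adversarial | none | $\sigma$ | $\sigma$ |
| Linear bandit | dependent, adversarial | none | $\sqrt n\,\sigma$ | $\sqrt n\,\sigma$ [20] |
| Linear bandit, adversarial action sets | either, adversarial | none | $n\sigma$ | $n\sigma$ |

### 1.1 Additional Related Work

**Delayed feedback.** Howson et al. [9] study tabular MDPs, and Kuang et al. [13] analyze posterior sampling in linear MDPs. Levy et al. [16] treat contextual bandits with function approximation. Han [5] studies stochastic reward-dependent delays in MAB. The reduction from delayed to batched learning that we follow is due to Yang et al. [22].

**Exploration in few batches.** About $H$ batches are necessary in episodic MDPs [10, 25]. For linear MDPs, Huang et al. [10] and Qiao and Wang [19] attain this number under reachability assumptions. Zhang et al. [24] remove these assumptions, with a polynomial sample complexity of high degree. These are PAC results for uncensored data. Without delay, our algorithm has $\sqrt T$ regret and uses $\tilde O(H)$ batches.

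**Techniques we build on.** Policy elimination with step-by-step design in linear MDPs appears in Wagenmaker and Jamieson [21]. Discarding hard-to-reach states is a familiar device [17, 24]. Our trimming lemma uses the random-sign argument behind Nikishin's factorization theorem [18], and our model fit is a minimum-distance estimate in the style of Yatracos [23]. Replaying missing samples, and waiting until only an $\epsilon/\sqrt n$ fraction is missing, are ideas from [20].

## 2 Preliminaries

**Learning model.** The state set $\mathcal S$ and action set $\mathcal A$ are finite, and their sizes never enter our bounds. The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^n$ with $\|\phi\|_2\le1$. A map $\mu:\mathcal S\to\mathbb R^n$ is *valid* if:

- $\langle\phi(s,a),\mu(\cdot)\rangle$ is a probability distribution for every $(s,a)$;
- $\mu g:=\sum_{s'}g(s')\mu(s')$ has norm at most $\sqrt n$ for every $g:\mathcal S\to[0,1]$.

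In a linear MDP [11], playing $(s,a)$ at step $h\in[H]$ yields a loss in $[0,1]$ with mean $\langle\phi(s,a),\theta_h\rangle$ and a next state drawn from $\langle\phi(s,a),\mu_h(\cdot)\rangle$. Here $\|\theta_h\|_2\le\sqrt n$ and $\mu_h$ is valid. These parameters and the law of the initial state are unknown. A policy is a sequence of maps $\pi_h:\mathcal S\to\mathcal A$, and $V^\pi$ is its expected total loss.

In each episode $t\in[T]$:

- The learner chooses a policy $\pi_t$, possibly at random.
- A fresh trajectory $\tau_t=(s_1,a_1,\ell_1,\dots,s_H,a_H,\ell_H,s_{H+1})$ is drawn under $\pi_t$.
- The learner receives $(t',\tau_{t'})$ for all $t'$ with $t'+d_{t'}=t$, where $d_{t'}\ge0$ is the delay.

The regret is $\mathcal R_T=\mathbb E\sum_{t\le T}(V^{\pi_t}-\min_\pi V^\pi)$.

**Delay model.** The adversary knows the MDP.

- **Trajectory-independent delay.** The adversary chooses $d_t$ after seeing $\pi_t$ and the entire past, but before $\tau_t$ is drawn.
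- **Trajectory-dependent delay.** After each episode, the adversary looks at all trajectories so far and decides which pending ones to release.

In the *stochastic* version of either model, $(\tau_t,d_t)$ is drawn from a joint law determined by $\pi_t$, with mean delay at most $\bar d$, where $\bar d\ge1$. In the independent case this law is a product.

**Policy class.** Let $\mathcal K$ be the set of decision rules $s\mapsto\arg\min_a\langle\phi(s,a),w\rangle$, with $w$ in a $\frac1{2HT}$-net of the ball of radius $H\sqrt n$. Then $\log|\mathcal K|=O(n\log(2nHT))$. Each optimal $Q$-function is linear with a parameter in this ball, so $\Pi=\mathcal K^H$ contains a $1/T$-optimal policy.

**Additional notation.** Let $\sigma_{\max}$ be the largest number of trajectories pending at the end of an episode, and let $\sigma=\mathbb E[\sigma_{\max}]$. Stochastic delays have $\sigma=O(\bar d\log T)$ (Lemma E.1), so bounds in terms of $\sigma$ cover them too.

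We assume $T\ge2$ and set $L=\lceil C_0\log(2nHT)\rceil$ for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $L$. We write $\|w\|_\Lambda^2=w^\top\Lambda w$ and $\nu(f)=\sum_s\nu(s)f(s)$. The law of $s_h$ under $\pi$ is $\nu_h^\pi$, and $\phi_h^\pi(s)=\phi(s,\pi_h(s))$.

## 3 Trajectory-Independent Delays

Our algorithm is phased elimination over $\Pi$. It serves both delay models, which differ only in a parameter $\eta$, the fraction of missing data that we tolerate. It does not need to know $\sigma$ or $\bar d$.

> **Algorithm 1: Phased policy elimination**
>
> Set $\Pi_1=\Pi$. For $m=1,2,\dots$:
> 1. Set $\epsilon_m=H2^{-m}$ and $\zeta_m=\epsilon_m/(10^5H^3L^{7/2}\sqrt n)$.
> 2. Set $\eta_m=1$ for trajectory-independent delays, and $\eta_m=\zeta_m/4$ for trajectory-dependent delays.
> 3. Obtain estimates $(\hat V^\pi)_{\pi\in\Pi_m}$ from Evaluate$(\Pi_m,\zeta_m,\eta_m)$ (formally in Algorithm 3).
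> 4. Set $\Pi_{m+1}=\{\pi\in\Pi_m:\hat V^\pi\le\min_{\pi'\in\Pi_m}\hat V^{\pi'}+2\epsilon_m\}$.

Evaluate interacts with the environment only through the next routine. Its input is a list of *jobs*, each naming a policy. Different jobs may name the same policy, but they keep separate data.

> **Algorithm 2: Collect$(\text{jobs},N,\eta)$**
>
> All jobs start open. While some job is open:
> 1. Perform a *sweep*: play the policy of each open job once.
> 2. Close each open job that has at least $N$ returned trajectories and at most an $\eta$ fraction of its plays pending. Its *dataset* is the set of its trajectories returned so far.

A closed job is never reopened. The adversary must therefore divide its pending trajectories among all the jobs that it wants to keep open.

**Lemma 3.1.** *Under any delays, Collect with $k$ jobs lasts at most $2Nk+2\sigma_{\max}(1+\ln k)/\eta$ episodes.*

The delay is thus paid essentially once per call. A dimension-free penalty requires evaluating all active policies with a nearly dimension-free number of calls.

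The natural plan is to predict the features that each policy reaches at step $h$, run a design for those features, fit the transitions, and continue to step $h+1$. However, the design is computed for predicted features, and it can amplify the prediction error by a power of $n$. Repeating this at every step would give an error exponential in $H$. Evaluate avoids this with three ideas.

*One-sided predictions.* For each policy we keep a sub-probability measure on states. We only ask that it not overestimate the true law by much. Deleting mass never harms this property, so deleted mass affects the final value estimate but is never amplified by later designs.

*Trimming.* A prediction is fragile if some direction of feature space is carried by a rare set of states. We show that all such sets can be deleted at a cost in mass that does not depend on $n$ (Lemma A.3). Afterwards, every feature vector that we plan to obtain is close to one that the data provides.

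*Designs with rising prices.* We choose a list of jobs that maximizes a log-determinant minus a price per job. The realized vectors differ slightly from the planned ones and may leave some directions uncovered, so we repeat with a slightly higher price. Each list is at most half as long as the previous one (Lemma A.5).

Call a dataset *$\zeta$-accurate* if certain bounded empirical averages are within $\zeta$ of their means (Definition A.1). The following deterministic statement is the core of the paper.

**Lemma 3.2.** *Suppose that $\zeta\ge2^{-L}$ and all datasets returned during Evaluate$(\Pi',\zeta,\eta)$ are $\zeta$-accurate. Then Evaluate plays only policies in $\Pi'$. It makes at most $1+HL^2$ calls to Collect, with $N=\lceil nL/\zeta^2\rceil$ and at most $1+4nHL$ jobs in total. Its output satisfies*
$$|\hat V^\pi-V^\pi|\le10^5H^3L^{7/2}\sqrt n\,\zeta\qquad\text{for all }\pi\in\Pi'.$$

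The proof is in Appendix A. Combining the two lemmas gives our first bound, proved in Appendix B.

**Theorem 3.3.** *Under trajectory-independent delays, Algorithm 1 guarantees*
$$\mathcal R_T=\tilde O\big(\sqrt{n^3H^7T}+H^2\sigma\big).$$

Without delay, each call to Collect is a single non-adaptive batch. So Algorithm 1 also achieves regret $\tilde O(\sqrt{n^3H^7T})$ with $\tilde O(H)$ batches in every linear MDP.

Once a good policy is known, waiting for feedback is cheap. This lets us inherit the leading term of any algorithm that rarely switches policies.

**Corollary 3.4.** *Let the delays be stochastic and trajectory-independent, with $\bar d$ known. Suppose that, without delay, some algorithm has expected regret at most $R_0$ and switches policy fewer than $S$ times. Then under delay one can achieve*
$$\mathcal R_T\le4R_0+\tilde O(H^2\bar d+n^3H^6S).$$

The algorithm of Gao et al. [4] has $R_0=\tilde O(\sqrt{n^3H^4T})$ and $S=\tilde O(nH)$, which gives the leading term of [22]. For a known loss function, the algorithm of He et al. [6] has $R_0=\tilde O(n\sqrt{H^3T}+n^7H^8)$ and $S=\tilde O(nH)$. The regret is then
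$$\tilde O\big(n\sqrt{H^3T}+H^2\bar d+n^7H^8\big).$$
The first term is necessary without delay [26], and the second is necessary by Theorem 4.2.

## 4 Trajectory-Dependent Delays

When the adversary reads trajectories before releasing them, the returned sample is biased. A missing trajectory hides its states as well as its losses. The learner therefore does not know which features the missing data concerns, and cannot fill in the missing values as is done in [20]. Waiting does not help either, since the adversary may withhold $\sigma_{\max}$ trajectories forever.

### 4.1 Upper Bound

Collect dilutes the withheld trajectories by playing further episodes. If at most a $\zeta/4$ fraction of a job's trajectories is missing, every average of a $[-1,1]$-valued function moves by at most $\zeta/2$. The dataset then remains $\zeta$-accurate, and Lemma 3.2 applies unchanged.

That lemma amplifies $\zeta$ by only $\tilde O(\sqrt nH^3)$, so accuracy $\epsilon$ needs $\eta\approx\epsilon/(\sqrt nH^3)$. Each of the $\tilde O(H)$ calls in a phase then takes $\tilde O(\sqrt nH^3\sigma_{\max}/\epsilon)$ extra episodes, each with regret $O(\epsilon)$.

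**Theorem 4.1.** *Under trajectory-dependent delays, Algorithm 1 guarantees*
$$\mathcal R_T=\tilde O\big(\sqrt{n^3H^7T}+\sqrt n\,H^4\sigma\big).$$

### 4.2 Lower Bound

**Theorem 4.2.** *Let $d\ge1$ be an integer and $\iota=\log(2ndH)$. Suppose $\min\{\sqrt n,H\}\ge C\iota$ for a large absolute constant $C$. For every algorithm there are linear MDPs with known losses such that:*

*(a) with constant delay $d$ and $T\ge Hd$, the regret is $\Omega(H^2d/\iota)$;*

*(b) with stochastic trajectory-dependent delays of mean at most $d$ and $T\ge\sqrt nHd$, the regret is $\Omega(\sqrt nH^2d/\iota^2)$.*

The construction joins the combination lock used for batch lower bounds [10, 25] with the nearly orthogonal actions used in [15, 20]. Each step has one correct action. A wrong action passes the step with probability $\tilde O(1/\sqrt n)$, and only these rare trajectories indicate where the correct action lies. They can be delayed by about $\sqrt n\,d$ episodes while the mean delay stays at most $d$. The proofs of both theorems are in Appendix C.

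## 5 Adversarial Loss-Dependent Delays in Bandits

For bandits the action vectors are known, so one call to Collect per phase suffices. Losses lie in $[0,1]$, and "loss-dependent" is the case $H=1$ of "trajectory-dependent".

**Theorem 5.1.** *Under adversarial loss-dependent delays, and without knowing $\sigma$, one can achieve:*

*(a) regret $O(\sqrt{KT\log T}+\sigma\log K\log T)$ in MAB with $K\ge2$ arms;*

*(b) regret $\tilde O(n\sqrt T+\sqrt n\,\sigma)$ in linear bandits with a fixed finite action set.*

Both delay terms are tight up to logarithms. For (a), a constant delay forces that many blind rounds. For (b), use the stochastic lower bound of [20] and Lemma E.1.

Collect relies on being able to repeat an experiment. If an adversary chooses the action set in every round, this is impossible, and the price of delay changes.

**Theorem 5.2.** *Consider linear bandits with $\|\theta\|_2\le\sqrt n$, adversarial action sets in the unit ball, and a known integer $\sigma\ge1$ that bounds $\sigma_{\max}$.*

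*(a) Regret $\tilde O(n\sqrt T+n\sigma)$ is achievable under adversarial loss-dependent delays.*

*(b) If $n\ge4$ and $T\ge n^2\sigma$, every algorithm has regret at least $(n-1)\sigma/4$ on some instance with adversarial loss-independent delays.*

Part (a) adapts the corruption-robust algorithm of He et al. [7]. The proofs are in Appendix D.

## 6 Discussion

Unknown dynamics do not change how the price of delay depends on the dimension. Up to logarithms, it is dimension-free when delays ignore the outcome and proportional to $\sqrt n$ when they depend on it, for stochastic and adversarial delays alike. Adversarial contexts do change it.

Several questions remain. Our MDP algorithm enumerates an exponentially large policy class and searches over valid kernels, so it is not computationally efficient. For trajectory-dependent delays, the upper and lower bounds on the penalty differ by $H^2$, and the leading term is not minimax. The learner must also be told which of the two delay models it faces in order to get the dimension-free bound. Finally, Theorem 4.1 gives a factor $\sqrt{|\mathcal S||\mathcal A|}$ for tabular MDPs, and we do not know whether any such factor is needed there.

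## A General Policy Evaluation Lemmas

### A.1 Accurate datasets

Define the class of *tests*
$$\mathcal G=\big\{s\mapsto\min\{1,|\langle\phi(s,\kappa(s)),w\rangle|\}:\ \kappa\in\mathcal K,\ w\in\mathbb R^n\big\}.$$
For $\pi\in\Pi$, every function $\langle\phi_h^\pi(\cdot),w\rangle$ with values in $[0,1]$ is a test. We write $\mathbb E_D$ for the average over a dataset $D$, and $\phi_h=\phi(s_h,a_h)$.

**Definition A.1.** A dataset $D$ of a policy $\pi$ is *$\zeta$-accurate* if, for all $h\in[H]$, $g\in\mathcal G$ and $u\in\mathbb R^n$,
$$|\mathbb E_D\,g(s_h)-\nu_h^\pi(g)|\le\zeta,\tag{1}$$
$$\big|\mathbb E_D\big[\operatorname{sgn}\langle\phi_h,u\rangle\,\big(g(s_{h+1})-\langle\phi_h,\mu_hg\rangle\big)\big]\big|\le\zeta,\tag{2}$$
$$\big|\mathbb E_D\big[\operatorname{sgn}\langle\phi_h,u\rangle\,\big(\ell_h-\langle\phi_h,\theta_h\rangle\big)\big]\big|\le\zeta.\tag{3}$$

Let $\mathcal E$ be the event that, for every $m$, each dataset returned in phase $m$ is $\zeta_m$-accurate.

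**Lemma A.2.** *In either delay model, with the corresponding choice of $\eta_m$, we have $\Pr[\mathcal E]\ge1-1/(HT)$.*

*Proof.* First consider $k$ i.i.d. trajectories of a fixed policy, where $nL/\zeta^2\le k\le T$. Fix $h$ and the rule $\kappa$ defining $g$, and consider the four classes
$$g(s_h),\qquad\operatorname{sgn}\langle\phi_h,u\rangle\,g(s_{h+1}),\qquad\operatorname{sgn}\langle\phi_h,u\rangle\,\langle\phi_h,w\rangle,\qquad\operatorname{sgn}\langle\phi_h,u\rangle\,\ell_h.$$
In the third class, restrict $w$ so that $|\langle\phi,w\rangle|\le1$. For a given trajectory, whether such a function exceeds a given threshold is a Boolean combination of $O(1)$ affine inequalities in $(u,w)\in\mathbb R^{2n}$. Each class therefore has pseudo-dimension $O(n)$.

Apply Lemma E.2 with a union bound over $h$ and $\kappa$. If $C_0$ is large, all these averages are within $\zeta/4$ of their means with probability at least $1-1/(HT^4)$. The expressions in (2) and (3) have mean zero, so the sample is then $(\zeta/2)$-accurate.

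Now identify each job by the episode $t_0$ of its first play. Its policy and its $\zeta$ are fixed before that episode.

*Independent delays.* Fix a deadline $t_1\le T$, and select the plays $t$ of the job with $t+d_t\le t_1$. Whether $t$ is selected is decided before $\tau_t$ is drawn. By optional skipping [3], the selected trajectories, in order of play, form an initial segment of an i.i.d. sequence. If the job closes at $t_1$, this segment is its dataset. A union bound over $(t_0,t_1,k)$ finishes this case.

*Dependent delays.* All plays of the job form an initial segment of an i.i.d. sequence. By a union bound over $(t_0,k)$, this segment is $(\zeta/2)$-accurate when the job closes. The dataset omits at most an $\eta=\zeta/4$ fraction of it. The functions averaged in (1)–(3) take values in $[-1,1]$, so the omission moves each average by at most $2\eta=\zeta/2$. ∎

### A.2 Algorithm

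For the current step $h$, a measure $\bar\nu_h^\pi$ and a dataset $D$, define
$$Z^\pi=\Big\{\sum_s\bar\nu_h^\pi(s)\,\xi(s)\,\phi_h^\pi(s):\ \xi:\mathcal S\to[-1,1]\Big\},\qquad Z_D=\big\{\mathbb E_D[\xi\,\phi_h]:\ \xi:D\to[-1,1]\big\}.$$
Both are compact convex subsets of the unit ball. Their support functions are, respectively,
$$F^\pi(w):=\bar\nu_h^\pi\big(|\langle\phi_h^\pi,w\rangle|\big)\qquad\text{and}\qquad\mathbb E_D|\langle\phi_h,w\rangle|.$$

> **Algorithm 3: Evaluate$(\Pi',\zeta,\eta)$**
>
> Set $N=\lceil nL/\zeta^2\rceil$, $\beta=14\sqrt{nL}\,\zeta$, $\delta=1/(8L)$ and $R=\delta/(2H\beta)$. Every call to Collect uses $N$ and $\eta$.
>
> Collect one dataset for any policy in $\Pi'$. For all $\pi\in\Pi'$, let $\hat\nu_1^\pi$ be the empirical law of $s_1$ in it.
>
> For $h=1,\dots,H$:
> 1. Set $\bar\nu_h^\pi=\hat\nu_h^\pi$ for all $\pi\in\Pi'$, and set $\lambda=1$, $X=0$. Throughout, $\Lambda$ denotes $\lambda I+X$.
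> 2. Repeat the following *stage* $L$ times.
>    - **Shrink.** Replace $\lambda$ by $\lambda/4$. Let $\Lambda_0$ be the resulting $\Lambda$.
>    - **Trim.** For each $\pi\in\Pi'$, write $E_w=\{s:|\langle\phi_h^\pi(s),w\rangle|>R\}$. While some $w$ with $\|w\|_{\Lambda_0}=1$ has $\bar\nu_h^\pi(|\langle\phi_h^\pi,w\rangle|\mathbf 1_{E_w})>\delta$, set $\bar\nu_h^\pi$ to zero on $E_w$.
>    - **Design.** For $i=1,2,\dots$, choose a finite list $J_i$ of pairs $(\pi,\hat v)$, with $\pi\in\Pi'$ and $\hat v\in Z^\pi$, that maximizes
>      $$\ln\det\Big(\Lambda+\sum_{(\pi,\hat v)\in J_i}\hat v\hat v^\top\Big)-\Big(1+\frac iL\Big)|J_i|.$$
>      If $J_i$ is empty, end the stage. Otherwise call Collect with one job per pair. For each pair, with dataset $D$, let $v$ be the point of $Z_D$ nearest to $\hat v$ in $\|\cdot\|_{\Lambda_0^{-1}}$, and add $vv^\top$ to $X$.
> 3. **Fit.** Choose a valid $\hat\mu_h$ and a $\hat\theta_h$ of norm at most $\sqrt n$ such that (2) and (3), for this $h$ and with $(\hat\mu_h,\hat\theta_h)$ in place of $(\mu_h,\theta_h)$, hold on all datasets collected in item 2.
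> 4. **Propagate.** Set $\hat\nu_{h+1}^\pi(s')=\bar\nu_h^\pi(\langle\phi_h^\pi,\hat\mu_h(s')\rangle)$.
>
> Return $\hat V^\pi=\sum_h\bar\nu_h^\pi(\langle\phi_h^\pi,\hat\theta_h\rangle)$.

A maximizing list exists because the sets $Z^\pi$ are compact and the log-determinant grows only logarithmically in $|J_i|$. If the datasets are accurate, the true parameters are feasible in Fit. If Fit is infeasible, the learner plays arbitrarily from then on.

### A.3 Analysis

We first bound the cost of trimming.

**Lemma A.3.** *If $F^\pi(w)\le B\|w\|_{\Lambda_0}$ for all $w$ before a Trim, then that Trim removes mass at most $B^2/(\delta R)$ from $\bar\nu_h^\pi$.*

*Proof.* Let $\nu$ be the measure before trimming. Let $w_1,w_2,\dots$ be the vectors used, and let $E_j$ be the set of states newly removed by $w_j$. These sets are disjoint. Put
$$b_j=\nu\big(|\langle\phi_h^\pi,w_j\rangle|\mathbf 1_{E_j}\big)>\delta.$$
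Take independent uniform signs $\varepsilon_j$, and let $w=\sum_j\varepsilon_jb_jw_j$. Jensen's inequality, conditionally on $\varepsilon_j$, gives $\mathbb E|\langle x,w\rangle|\ge b_j|\langle x,w_j\rangle|$ for every vector $x$. Using this on each $E_j$,
$$\sum_jb_j^2\le\mathbb E\,\nu\big(|\langle\phi_h^\pi,w\rangle|\big)\le B\,\mathbb E\|w\|_{\Lambda_0}\le B\Big(\sum_jb_j^2\Big)^{1/2}.$$
Hence $\sum_jb_j^2\le B^2$. The claim follows from $\nu(E_j)\le b_j/R\le b_j^2/(\delta R)$. ∎

For the next two lemmas, fix $h$. Assume that all datasets are $\zeta$-accurate, and that each $\hat\nu_h^\pi$ is a sub-probability measure with
$$\hat\nu_h^\pi(g)\le\nu_h^\pi(g)+h\beta\qquad\text{for all }g\in\mathcal G.\tag{4}$$
Tests are nonnegative and trimming only removes mass, so $\bar\nu_h^\pi$ satisfies (4) at all times.

**Lemma A.4.** *Every planned vector $\hat v$ and its realized vector $v$ satisfy $\|v-\hat v\|_{\Lambda_0^{-1}}\le1/(4L)$.*

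*Proof.* Let $\pi$ and $D$ be the policy and dataset of the job. Take $w$ with $\|w\|_{\Lambda_0}=1$, and let $g=\min\{1,|\langle\phi_h^\pi,w\rangle|/R\}$, which is a test. The stopping rule of Trim, followed by (4) and (1), gives
$$F^\pi(w)\le\delta+R\,\bar\nu_h^\pi(g)\le\delta+R\big(\mathbb E_D\,g(s_h)+\zeta+H\beta\big)\le\mathbb E_D|\langle\phi_h,w\rangle|+2\delta.$$
The last step uses $\zeta\le H\beta$. By homogeneity, $F^\pi(w)\le\mathbb E_D|\langle\phi_h,w\rangle|+2\delta\|w\|_{\Lambda_0}$ for all $w$. Both sides are support functions of compact convex sets, so
$$Z^\pi\subseteq Z_D+\{x:\|x\|_{\Lambda_0^{-1}}\le2\delta\}.$$
Finally, $2\delta=1/(4L)$. ∎

**Lemma A.5.** *Step $h$ uses at most $4nL$ jobs and at most $L^2$ calls to Collect. It removes mass at most $4608L^3H\beta$ from each $\bar\nu_h^\pi$. At the end of every stage,*
$$F^\pi(w)\le3\|w\|_\Lambda\qquad\text{for all }\pi\in\Pi'\text{ and }w\in\mathbb R^n.\tag{5}$$

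*Proof.* We have $\ln\det(A+vv^\top)=\ln\det A+\ln(1+\|v\|_{A^{-1}}^2)$, and $x\mapsto\ln(1+x^2)$ is 1-Lipschitz. By Lemma A.4, for every $A\succeq\Lambda_0$,
$$\big|\ln\det(A+vv^\top)-\ln\det(A+\hat v\hat v^\top)\big|\le\frac1{4L}.\tag{6}$$
Within a stage, write $k_i=|J_i|$ and $c_i=1+i/L$. Let $\hat X_i$ and $X_i$ be the sums of $\hat v\hat v^\top$ and of $vv^\top$ over $J_i$.

*Number of jobs.* Comparing $J_i$ with the empty list shows that adding $\hat X_i$ raises $\ln\det\Lambda$ by at least $c_ik_i$. Applying (6) one vector at a time, adding $X_i$ raises it by at least $k_i$.

The quantity $\ln\det(I+X/\lambda)$ starts at zero and does not decrease when $\lambda$ shrinks. Let $M$ be the number of jobs chosen so far in step $h$, and use the planned vectors for a list that has not yet been collected. All vectors have norm at most one and $\lambda\ge4^{-L}$, so
$$M\le n\ln\big(1+4^LM/n\big).$$
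With $x=M/n$, this gives $x\le L\ln4+\ln(1+x)\le L\ln4+x/2+1/5$. Thus $M\le4nL$.

*Number of calls.* Let $\Phi(Y)=\ln\det(\Lambda+Y)$, with $\Lambda$ taken when $J_i$ is chosen. The sets $Z^\pi$ do not change during Design. Comparing $J_i$ with the concatenation of $J_i$ and $J_{i+1}$ therefore gives
$$\Phi(\hat X_i+\hat X_{i+1})-\Phi(\hat X_i)\le c_ik_{i+1}.$$
Comparing $J_{i+1}$ with the empty list gives
$$\Phi(X_i+\hat X_{i+1})-\Phi(X_i)\ge c_{i+1}k_{i+1}.$$
By (6), the two left sides differ by at most $2k_i/(4L)$. Since $c_{i+1}-c_i=1/L$, we get $k_{i+1}\le k_i/2$. For large $C_0$ we have $k_1\le4nL<2^{L-1}$, so the stage ends at some $i\le L$.

*Coverage.* At that point the empty list is optimal and $c_i\le2$. So $\ln(1+\|\hat v\|_{\Lambda^{-1}}^2)\le2$ for every $\pi\in\Pi'$ and $\hat v\in Z^\pi$. Hence $\|\hat v\|_{\Lambda^{-1}}\le3$, which gives (5).

*Mass.* Inequality (5) also holds before the first stage, when $\Lambda=I$. Shrink reduces $\|w\|_\Lambda$ by a factor of at most two, so Lemma A.3 applies with $B=6$. Each of the $L$ stages removes mass at most $36/(\delta R)=4608L^2H\beta$. ∎

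**Proof of Lemma 3.2.** We prove (4) by induction on $h$. For $h=1$ it follows from (1), because the law of $s_1$ does not depend on the policy.

Suppose (4) holds at step $h$. Let $w$ be either $\hat\mu_hg-\mu_hg$ for a test $g$, or $\hat\theta_h-\theta_h$. Both the true and the fitted parameters satisfy (2) and (3). Subtracting the two versions with $u=w$ gives $\mathbb E_D|\langle\phi_h,w\rangle|\le2\zeta$ for every dataset $D$ of this step. So $|\langle v,w\rangle|\le2\zeta$ for each of the at most $4nL$ realized vectors.

Also $\|w\|_2\le2\sqrt n$, and the final $\lambda$ is $4^{-L}\le\zeta^2$. By (5),
$$F^\pi(w)\le3\sqrt{4n\zeta^2+16nL\zeta^2}\le\beta.\tag{7}$$
The function $g'=\langle\phi_h^\pi,\mu_hg\rangle$ takes values in $[0,1]$, so it is a test. Moreover $\nu_h^\pi(g')=\nu_{h+1}^\pi(g)$. By (7) and (4),
$$\hat\nu_{h+1}^\pi(g)=\bar\nu_h^\pi(\langle\phi_h^\pi,\hat\mu_hg\rangle)\le\bar\nu_h^\pi(g')+\beta\le\nu_{h+1}^\pi(g)+(h+1)\beta.$$
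Since $\hat\mu_h$ is valid, $\hat\nu_{h+1}^\pi$ is a nonnegative measure with the same mass as $\bar\nu_h^\pi$. This completes the induction. Lemma A.5 now gives the bounds on calls and jobs. It also shows that every $\bar\nu_h^\pi$ has mass at least $1-\alpha$, where $\alpha=4608L^3H^2\beta$.

Let $r=\langle\phi_h^\pi,\theta_h\rangle$. Both $r$ and $1-r=\langle\phi_h^\pi,\mu_h\mathbf 1-\theta_h\rangle$ are tests. Applying (4) to each gives
$$-H\beta-\alpha\le\bar\nu_h^\pi(r)-\nu_h^\pi(r)\le H\beta.$$
By (7), replacing $\theta_h$ with $\hat\theta_h$ changes $\bar\nu_h^\pi(r)$ by at most $\beta$. Summing over $h$,
$$|\hat V^\pi-V^\pi|\le H(\beta+H\beta+\alpha)\le4610L^3H^3\beta\le10^5H^3L^{7/2}\sqrt n\,\zeta.\qquad∎$$

## B Omitted Details in Section 3

**Proof of Lemma 3.1.** The first $2N$ sweeps take at most $2Nk$ episodes. A job still open after sweep $r\ge2N$ has been played $r$ times. It has more than $\min\{r-N,\eta r\}\ge\eta r/2$ pending trajectories. So if at least $i$ jobs are open after that sweep, then $r\le2\sigma_{\max}/(\eta i)$. The number of remaining episodes is
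$$\sum_{i=1}^k\#\{r\ge2N:\text{at least }i\text{ jobs are open after sweep }r\}\le\sum_{i=1}^k\frac{2\sigma_{\max}}{\eta i}\le\frac{2\sigma_{\max}(1+\ln k)}{\eta}.\qquad∎$$

The next lemma covers both delay models.

**Lemma B.1.** *Algorithm 1 satisfies*
$$\mathcal R_T=\tilde O\Big(\sqrt{n^3H^7T}+H\sigma\sum_{m\le L}\epsilon_m/\eta_m\Big).$$

*Proof.* By Lemma A.2, the complement of $\mathcal E$ contributes at most $1$ to the regret. Comparing with the best policy $\pi^\circ\in\Pi$ instead of the optimal policy costs at most $1$ more. Assume $\mathcal E$.

A completed phase $m$ lasts at least $\zeta_m^{-2}\ge4^m$ episodes, so there are at most $L$ phases. If $\zeta_m<2^{-L}$, then $N>T$ and the phase never gets past its first job. Otherwise Lemma 3.2 applies. In both cases Lemma 3.1 bounds the length of the phase by
$$T_m\le\frac A{\epsilon_m^2}+O\Big(\frac{HL^3\sigma_{\max}}{\eta_m}\Big),\qquad A=\tilde O(n^3H^7).\tag{8}$$

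In a completed phase, all estimates have error at most $\epsilon_m$. Hence $\pi^\circ$ is never eliminated, and every survivor is within $4\epsilon_m=8\epsilon_{m+1}$ of it. So each episode of phase $m$ costs at most $8\epsilon_m$, which is also true for $m=1$. Multiply (8) by $8\epsilon_m$, and use $T_m\le T$ together with $\sum_m\min\{\epsilon_mT,A/\epsilon_m\}=O(\sqrt{AT})$. ∎

**Proof of Theorem 3.3.** Apply Lemma B.1 with $\eta_m=1$ and $\sum_m\epsilon_m\le H$. ∎

**Proof of Corollary 3.4.** Run Algorithm 1 through the first phase with $\epsilon_m\le H/S$, and let $\hat\pi$ be a surviving policy. By (8) and Lemma E.1, this costs $\tilde O(n^3H^6S+H^2\bar d)$. On $\mathcal E$, the policy $\hat\pi$ is $(4H/S+1/T)$-optimal.

Now simulate the given algorithm $\mathcal B$. When it adopts a policy, play that policy in blocks of $1,2,4,\dots$ episodes. After each block, play $\hat\pi$ for $\lceil2\bar d\rceil$ episodes. Then give $\mathcal B$, in order, those trajectories of the block whose delay was at most $2\bar d$. As soon as $\mathcal B$ switches policy, discard the rest.

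By Markov's inequality, each trajectory is usable with probability at least $1/2$, independently of its content. So $\mathcal B$ sees a correctly distributed run, and each of its episodes takes at most two plays in expectation. Completing the last block at most doubles the number of plays of a policy. These plays cost at most $4R_0$ in total.

There are at most $S(1+\log_2T)$ waiting periods. Together they cost $\tilde O(H\bar d)$. ∎

## C Omitted Details in Section 4

**Proof of Theorem 4.1.** Apply Lemma B.1 with $\epsilon_m/\eta_m=4\cdot10^5H^3L^{7/2}\sqrt n$. ∎

**Proof of Theorem 4.2.** Let $K=2ndH$, $k=\lfloor\sqrt{n-2}\rfloor$ and $q=8\ln K/k$. The hypothesis gives $q\le1/2$. By Lemma E.3 there are unit vectors $x_1,\dots,x_K\in\mathbb R^k$ with $\langle x_a,x_b\rangle^2\le q$ for $a\ne b$.

*The MDP.* The actions are $[K]$. There are two states, *alive* and *dead*. Episodes start alive, and dead is absorbing. The loss is $0$ when alive and $1$ when dead. Draw $b_1,\dots,b_H$ independently and uniformly from $[K]$. At step $h$, action $a$ keeps the episode alive with probability $\langle x_a,x_{b_h}\rangle^2$. We call $a$ *wrong* if $a\ne b_h$. The optimal loss is zero.

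This is a linear MDP, after padding with zeros, with
$$\phi(\text{alive},a)=\tfrac1{\sqrt2}(1,\,x_a\otimes x_a,\,0),\qquad\phi(\text{dead},a)=\theta_h=(0,0,1),$$
$$\mu_h(\text{alive})=(0,\,\sqrt2\,x_{b_h}\otimes x_{b_h},\,0),\qquad\mu_h(\text{dead})=(\sqrt2,\,-\sqrt2\,x_{b_h}\otimes x_{b_h},\,1).$$
Indeed $\|\mu_hg\|_2\le\sqrt5\le\sqrt n$ for all $g$ with values in $[0,1]$.

*The delays.* In (a), let $\Delta=d$. Every episode is *late*, meaning that it has delay $\Delta$.

In (b), let $\Delta=\lfloor d/q\rfloor\le d\sqrt n$. Each episode is independently late with probability $q$, and otherwise has delay $0$. At its first wrong action $a$, taken at step $h$, an episode that is not late dies. A late one survives with probability $\langle x_a,x_{b_h}\rangle^2/q$. All other transitions follow the MDP. The trajectory then has the correct law, and the mean delay is at most $d$.

*Progress is slow.* Let $r=\lceil\log_2(2K)\rceil$ and $W=\lfloor H/(2r)\rfloor\ge1$. Split the first $W\Delta\le T$ episodes into $W$ windows of length $\Delta$. Say that window $i$ *succeeds* if one of its episodes is alive at step $ir+1$.

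Fix $i$, let $h=(i-1)r+1$, and suppose that no earlier window succeeded. Condition on the learner's random seed, on $b_1,\dots,b_{h-1}$, on all earlier trajectories, and on which episodes are late. All earlier trajectories were dead by step $h$, so $b_h,\dots,b_H$ are still independent and uniform.

No late episode of window $i$ returns during that window. Consider the $\Delta$ policies that the learner would choose if each episode that is not late died at its first wrong action before step $h$, or at step $h$ if it has none. These policies are fixed by our conditioning. With probability at least $1-\Delta r/K$, all of them are wrong at each of the steps $h,\dots,ir$. In that case they are the policies actually played, by induction over the window.

Each of these episodes then survives those $r$ steps with probability at most $q^{r-1}\le1/K$. The exponent is $r-1$ because one of the steps may be the first wrong one. So the probability that some window succeeds is at most
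$$W\Delta(r+1)/K\le H\Delta/K\le1/2.$$

If no window succeeds, all $W\Delta$ episodes are dead by step $H/2+1$, and each loses at least $H/2$. Averaged over the instance, the regret is at least $W\Delta H/4=\Omega(H^2\Delta/\iota)$. This proves (a). For (b), use $\Delta=\Omega(d\sqrt n/\iota)$. ∎

## D Omitted Details in Section 5

**Proof of Theorem 5.1.** Run phased elimination over arms with $\epsilon_m=2^{-m}$. Each phase makes one call to Collect, with $N=\lceil C\log T/\zeta^2\rceil$ for a large constant $C$ and $\eta=\zeta/2$. Apply Hoeffding's inequality with a union bound over jobs and sample sizes, as in Lemma A.2. With probability at least $1-1/T$, the mean of every dataset is within $\zeta$ of the mean of its arm.

(a) Use one job per active arm and $\zeta=\epsilon_m$. By Lemma 3.1, the phase has length
$$O\big(K\log T/\epsilon_m^2+\sigma_{\max}\log K/\epsilon_m\big).$$

(b) Work in the span of the active arms. There is a distribution $p$ on them with support size $k=\tilde O(n)$ such that $\|a\|^2_{V(p)^{-1}}\le2n$ for every active $a$, where $V(p)=\sum_ap(a)aa^\top$ [15]. Give each arm $\lceil kp(a)\rceil$ jobs. There are at most $2k$ jobs, and their arms $a_j$ satisfy $V:=\sum_ja_ja_j^\top\succeq kV(p)$.

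Every active arm can be written as $a=\sum_jc_ja_j$ with $c_j=a_j^\top V^{-1}a$. Here $\sum_jc_j^2=\|a\|_{V^{-1}}^2\le2n/k$, so $\sum_j|c_j|\le2\sqrt n$. Take $\zeta=\epsilon_m/(2\sqrt n)$. The same combination of dataset means then estimates the loss of $a$ to within $\epsilon_m$. The phase has length
$$\tilde O\big(n^2/\epsilon_m^2+\sqrt n\,\sigma_{\max}/\epsilon_m\big).$$

In both cases there are $O(\log T)$ phases, and each round of phase $m$ costs at most $8\epsilon_m$. Sum as in Lemma B.1. ∎

**Proof of Theorem 5.2.** (a) Following [7], define
$$V_t=I+\sum_{s<t}w_sa_sa_s^\top,\qquad u_t=\|a_t\|_{V_t^{-1}},\qquad w_t=\min\Big\{1,\frac{\sqrt n}{\sigma u_t}\Big\}.$$
Let $\hat\theta_t=V_t^{-1}\sum_sw_s\ell_sa_s$, where the sum is over returned rounds only. Then
$$V_t(\hat\theta_t-\theta)=\sum_{s<t}w_s(\ell_s-\langle a_s,\theta\rangle)a_s-\sum_{s\text{ pending}}w_s\ell_sa_s-\theta.$$
We bound the three terms in $\|\cdot\|_{V_t^{-1}}$. By the self-normalized inequality [1, Theorem 1], the first is $O(\sqrt{n\log T})$ for all $t$, with probability at least $1-1/T$. The second is at most $\sum_{s\text{ pending}}w_su_s\le\sqrt n$. The third is at most $\sqrt n$. So $\|\hat\theta_t-\theta\|_{V_t}\le\rho$ for some known $\rho=O(\sqrt{n\log T})$.

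Play the action that minimizes $\langle a,\hat\theta_t\rangle-\rho\|a\|_{V_t^{-1}}$. Round $t$ then costs at most $2\rho u_t$. The definition of $w_t$ gives
$$u_t\le\sqrt{w_tu_t^2}+\sigma w_tu_t^2/\sqrt n.$$
The elliptical potential lemma [1, Lemma 11] gives $\sum_tw_tu_t^2\le2n\ln(1+T)$. The Cauchy–Schwarz inequality finishes the proof.

(b) Let $x_0=e_n/(2\sqrt2)$ and $x_i=(e_i+e_n)/\sqrt2$ for $1\le i<n$. Losses are noiseless. Under $\theta^0=\sqrt2e_n$, action $x_0$ has loss $1/2$ and every other $x_i$ has loss $1$. Under $\theta^i=\sqrt2(e_n-e_i)$, the only change is that $x_i$ has loss $0$.

For $i=1,\dots,n-1$, offer $\{x_0,x_i\}$ for a block of $n\sigma$ rounds. Afterwards offer only $x_0$. Delay the first $\sigma$ plays of $x_i$ to the end of its block, and delay nothing else. These delays are loss-independent, and $\sigma_{\max}\le\sigma$.

Let $p_i$ be the probability under $\theta^0$ that $x_i$ is played more than $\sigma$ times. If every $p_i\ge1/2$, the regret under $\theta^0$ is at least $(n-1)\sigma/4$.

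Otherwise fix $i$ with $p_i<1/2$. The runs under $\theta^0$ and $\theta^i$ agree until $x_i$ is played for the $(\sigma+1)$-th time or its block ends. So under $\theta^i$, with probability at least $1/2$, the learner plays $x_0$ at least $(n-1)\sigma$ times in that block. Each such play costs $1/2$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** *Stochastic delays satisfy $\mathbb E[\sigma_{\max}]\le\ln T+2\bar d(1+\ln T)$.*

*Proof.* The number of trajectories pending after episode $t$ is $Y_t=\sum_{s\le t}\mathbf 1\{d_s\ge t-s+1\}$. Given the past, the $s$-th term has mean at most $\bar d/(t-s+1)$. Hence $\mathbb Ee^{Y_t}\le\exp((e-1)\bar d(1+\ln T))$. Now use $\mathbb E\max_tY_t\le\ln\sum_t\mathbb Ee^{Y_t}$. ∎

**Lemma E.2** (uniform convergence, see [2]). *Consider a class of $[-1,1]$-valued functions of pseudo-dimension $p\ge1$, and $k\ge2$ i.i.d. samples. With probability at least $1-\delta$, all empirical means are within $O\big(\sqrt{(p\log k+\log(1/\delta))/k}\big)$ of their expectations.*

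**Lemma E.3** ([15, Lemma 3.1]). *For $K\ge2$ and $k\ge1$, there are $K$ unit vectors in $\mathbb R^k$ whose pairwise inner products are at most $\sqrt{8\ln K/k}$ in absolute value.*
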